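# Integrating Deterrence and Population Estimation: Proportional Auditing Is Worst-Case Optimal on Unknown Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Audit selection is often modeled as a bandit problem whose rewards do not react to the policy. But agencies audit largely to deter, and they know neither how taxpayers respond to audit risk nor how they hear about it. We study optimize-and-estimate bandits in which news of audits travels over an unknown directed network and misreporting is an unknown nonincreasing function of what a taxpayer hears. We determine the best competitive ratio for the tax gap in this setting. Against a planner who knows the network and every response, and who has a fraction $c$ of the budget, it is

$$\alpha=\Big(1-\frac{c\gamma}{1+\gamma}\Big)^{-1},$$

where $\gamma$ bounds the elasticity of the responses. This is $1+\gamma$ at equal budgets, and $2$ against half the budget with no elasticity bound. The ratio is attained by a classical survey design: audit in proportion to misreporting. An algorithm fed only unbiased audit estimates comes within $\epsilon$ of it in $\mathrm{poly}(1/\epsilon)$ years, whatever the size of the network. Any better ratio takes exponentially many years. Reward-maximizing policies have unbounded ratio.

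## 1 Introduction

A tax agency uses audits to recover unpaid tax, to measure how much goes unpaid, and to discourage misreporting. Henderson et al. (2023) combined the first two goals in their *optimize-and-estimate structured bandit*, developed for the Internal Revenue Service (IRS). They set deterrence aside because models of it require strong assumptions about what taxpayers know. They did suggest (Appendix H.1) that the exploration needed for population estimation might also deter.

We prove a strong form of this suggestion. The difficulty is that deterrence is counterfactual. Audits reveal misreporting under the current policy, while the question is what would happen under other policies. The best policy may even audit compliant taxpayers because others hear about it. We show that an agency can compete with that policy without estimating any response curve or any link of the network.

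First, auditing in proportion to misreporting keeps the tax gap within the factor $\alpha$ of a fully informed planner's, on every network in our model. The proof gives a certificate that uses only the current year's misreporting.

Second, this guarantee can be reached from audit outcomes alone. For inelastic responses, convergence is geometric. For arbitrary monotone responses, including discontinuous ones, it takes polynomially many years.

Third, no policy achieves a better ratio in subexponential time. The argument applies to every monotone model of behavior: wherever proportional auditing loses some factor, all policies lose nearly that factor on a disguised copy of the model.

Fourth, policies with sublinear regret in audit revenue can leave a tax gap arbitrarily many times larger than necessary. So can every mixture of greedy and uniformly random audits.

## 2 Background

**Related Work.** In Henderson et al. (2023) and Chugg et al. (2023), rewards do not respond to the policy. The latter use sampling proportional to predicted reward, which goes back to Hansen and Hurwitz (1943), as a baseline with low variance and low reward. Ensign et al. (2018) pursue proportional allocation in policing, with fixed crime rates.

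It is known that maximizing detections differs from minimizing offenses (Persico 2002; Eeckhout, Persico, and Todd 2010). Optimal audits have been derived in specified models of behavior (Blocki et al. 2013; Das, Yu, and Zhang 2026; Hämäläinen, Ferraz, and Castillo Ramos 2026). In one such model, Burnat (2026) shows that harm-proportional auditing need not be optimal. Learning algorithms for security games assume best responses to the true coverage probabilities (Blum, Haghtalab, and Procaccia 2014). Optimal network targeting typically uses the network (Galeotti, Golub, and Goyal 2020). To our knowledge, no earlier audit guarantee covers unknown monotone responses on an unknown network.

A proportional allocation is a stable point in the sense of performative prediction, where retraining is known to converge under weak feedback (Perdomo et al. 2020). Stable points can be far from optimal in general (Miller, Perdomo, and Zrnic 2021). Comparing against a planner with fewer resources follows Sleator and Tarjan (1985), whose paging ratio has the same form as our $1/(1-c)$. Akbarpour, Malladi, and Saberi (2018) similarly weigh extra resources against network information in seeding problems.

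Several tools are borrowed. Lemma 1 is classical potential theory (see Dellacherie, Martínez, and San Martín 2014). Lemma 2 and our potential function adapt the diagonal stability of M-matrices (see Kaszkurewicz and Bhaya 2000). The lower bound hides a random partition, as in oracle lower bounds for submodular problems (Svitkina and Fleischer 2011).

**Institutional Background.** The IRS runs random research audits for estimation and risk-selected audits for enforcement, and it withholds the details of selection. Taxpayers therefore learn about audit risk indirectly. Field experiments find that enforcement spills over through tax preparers and neighbors (Boning et al. 2020; Drago, Mengel, and Traxler 2020).

**Problem Formulation.** Each year, $N$ taxpayers fall into $H$ observable strata with shares $w_h>0$. The individuals may change between years. The agency can conduct $K$ audits per year.

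Vectors are rows. For $p\ge0$, write $|p|=\sum_hp_h$ and $p(B)=\sum_{h\in B}p_h$. An *allocation* is a vector $p\ge0$ with $|p|\le1$ and $Kp_h\le Nw_h$. Stratum $h$ receives $Kp_h$ audits in expectation, rounded up or down by systematic sampling so that the total is at most $K$.

Each stratum $h$ belongs to a community $g(h)$, one of $L$ nonempty communities. News of an audit starts in the audited taxpayer's community. It moves from community $i$ to $j$ with probability $Q_{ij}$ and is forgotten with the remaining probability. The matrix $Q$ is any substochastic matrix with $Q^n\to0$. Put

$$G_{hk}=\big((I-Q)^{-1}\big)_{g(h)g(k)}.$$

The *exposure* $(pG)_h$ measures how much news reaches stratum $h$.

Given $p$, audits in stratum $h$ return independent rewards in $[0,1]$ with mean $f_h((pG)_h)$. Each $f_h:[0,\infty)\to[0,1]$ is nonincreasing. Stratum $h$'s contribution and the tax gap per taxpayer are

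$$r_h(p)=w_hf_h((pG)_h),\qquad \mu(p)=\sum_hr_h(p).$$

The agency knows $N$, $K$, and $w$. It does not know $L$, $g$, $Q$, or any $f_h$. Special cases include the following.

- **Known audit risk.** Take $Q=0$ and one stratum per community.
- **Reference groups.** Take $Q=0$ and any $g$. Taxpayers know only their group's audit rate.
- **Social learning** (Friedkin and Johnsen 1990). Let strata be individuals with beliefs $z_h=(p_h+\sum_kA_{hk}z_k)/(1+a_h)$, where $A\ge0$ is symmetric with row sums $a_h$. Then $(1+a_h)z_h$ is the exposure for $Q_{hk}=A_{hk}/(1+a_h)$.

## 3 Methods

**Proportional allocations.** We call $p$ *proportional* if $p=r(p)/\mu(p)$. Each stratum's share of the audits then equals its share of the gap that those audits induce.

This design also estimates well. Ignoring rounding, the stratified estimate of $\mu(p)$ has variance $\sum_hw_h^2\sigma_h^2/(Kp_h)$, where $\sigma_h^2$ is the reward variance. Since $\sigma_h^2\le f_h(1-f_h)$, this is at most $\mu(1-\mu)/K$, the worst-case variance of a simple random sample. When $\sigma_h\propto f_h$, the design is the Neyman allocation.

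We give two rules for approaching it. Both fix $\epsilon\in(0,1/10]$ and use estimates $\hat f_{t,h}\in[0,1]$ of $f_h((p_tG)_h)$. We assume $K\le\epsilon N/2$, which makes all their allocations feasible.

**Plain updating.** Start at $p_1=w$. Take $p_{t+1,h}\propto w_h(\hat f_{t,h}+\epsilon)$, with $|p_{t+1}|=1$.

**Damped updating.** Strong responses can make plain updating oscillate. Algorithm 1 averages its estimates and raises the overall audit level slowly. It also varies that level slightly at random, which smooths discontinuous responses.

> **Algorithm 1: Damped Proportional Auditing**
>
> Set $\eta=T^{-1/3}$, $y_1=w$, and $\kappa_1=1/4$. For $t=1,\dots,T$:
>
> 1. Put $m_t=\kappa_t|y_t|$ and draw $U_t$ uniformly from $[0,1]$.
> 2. Audit according to $p_t=e^{-\epsilon U_t}\kappa_ty_t/\max\{1,m_t\}$.
> 3. Compute $\hat f_t$ and report $\hat\mu_t=\sum_hw_h\hat f_{t,h}$.
> 4. Set $y_{t+1,h}=(1-\eta)y_{t,h}+\eta w_h(\hat f_{t,h}+\epsilon)$.
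> 5. Set $\kappa_{t+1}=(1+\eta^2)\kappa_t$ if $m_t\le1-2\epsilon$, and $\kappa_{t+1}=\kappa_t$ otherwise.

**Estimates.** We say the estimates have *bias at most $\zeta$* if, almost surely in each year,

$$\sum_hw_h\Big|\mathbb E[\hat f_{t,h}\mid\text{past},U_t]-f_h((p_tG)_h)\Big|\le\zeta.$$

Any regression model meeting this condition may be used. Its variance is unrestricted.

Algorithm 1 always has $p_{t,h}\ge\epsilon w_h/5$. If every $Kw_h\ge5/\epsilon$, each stratum is audited every year. Stratum sample means then have $\zeta=0$, and every $\hat\mu_t$ is exactly unbiased.

Smaller strata, down to individuals, can be handled by holding each allocation for $O\big((N/K)\epsilon^{-1}\log(1/\zeta)\big)$ years. A stratum is then missed with probability at most $\zeta$, and we set its estimate to zero if it is.

## 4 Evaluation Protocol

**Benchmark.** For $c\in(0,1]$, let $\mathrm{OPT}(c)$ be the infimum of $\mu(q)$ over allocations with $|q|\le c$. The benchmark is evaluated at the behavior that $q$ itself would induce. Audits recover at most $K/N$ per taxpayer, so subtracting recovered revenue changes any gap by at most $K/N$.

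**Elasticity.** The responses have *elasticity at most* $\gamma\in(0,\infty)$ if

$$f_h(\lambda b)\ge\lambda^{-\gamma}f_h(b)\qquad\text{for all }h,\ b\ge0,\ \lambda\ge1.$$

We write $\gamma=\infty$ for no restriction, and then read $\gamma/(1+\gamma)$ as $1$. Throughout,

$$\chi=\frac{c\gamma}{1+\gamma},\qquad\alpha=\frac1{1-\chi},$$

and we assume $\chi<1$. Neither updating rule takes $c$ or $\gamma$ as input.

## 5 Results

**Proportional auditing deters on every network.**

**Theorem 1.** *Suppose the elasticity is at most $\gamma$. For all vectors $p,q\ge0$ and all $s\ge0$,*

$$\mu(p)-\mu(q)\le\frac{\gamma}{1+\gamma}\,s|q|+\sum_h\big(r_h(p)-sp_h\big)_+.\tag{1}$$

*In particular, every proportional allocation satisfies $\mu(p)\le\alpha\,\mathrm{OPT}(c)$.*

The right side of (1) involves no counterfactual misreporting. An agency that has measured $r(p)$ can therefore bound the gain from every alternative allocation. The proof is in Appendix A.

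**Audit outcomes are enough to reach this ratio.**

**Theorem 2.** *Suppose the elasticity is at most $\gamma$.*

*(a) Let $\gamma<1$, and suppose each $\hat f_{t,h}+\epsilon$ is within a factor $e^{\xi}$ of $f_h((p_tG)_h)+\epsilon$. Put*

$$\Delta_t=\gamma^{t-1}\log(1+1/\epsilon)+\frac{4\xi}{1-\gamma}.$$

*Whenever $\chi e^{\Delta_t}<1$, plain updating satisfies*

$$\mu(p_t)\le\frac{\mathrm{OPT}(c)+\epsilon}{1-\chi e^{\Delta_t}}.$$

*(b) There is an absolute constant $d$ with the following property. For every $\gamma\in(0,\infty]$, if $T\ge\epsilon^{-d}$ and the bias is at most $\epsilon^d$, Algorithm 1 satisfies*

$$\frac1T\sum_{t=1}^T\mathbb E\,\mu(p_t)\le\alpha\big(\mathrm{OPT}(c)+9\epsilon\big).$$

For example, take $\gamma=0.2$, $c=1$, $\epsilon=0.01$, and exact estimates. The factor in (a) is below $1.21$ in the fourth year, against a limit of $1.2$. The horizon in (b) does not depend on the number of strata, the network, or the steepness of the responses. Appendices B and C give the proofs.

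**No policy does better.** For this result we drop the network model. Let $F:\mathbb R_+^L\to[0,1]^L$ be any map that is nonincreasing in every coordinate. It gives mean misreporting in $L$ communities as a function of their audits. With community shares $v$, the gap is $\mu_F(p)=\sum_jv_jF_j(p)$. Let $p^*$ be proportional, with

$$p_j^*=v_jF_j(p^*)/\mu_F(p^*)\ge a>0\quad\text{for all }j.$$

Fix $\delta\in(0,1/2]$. A *disguised copy* of this model has $H$ equal strata, each assigned to a community. Mean misreporting in a stratum of community $j$ is

$$\min\Big\{1,\ \frac{F_j(\bar p/(1+\delta))}{F_j(p^*)}\Big\},$$

where $\bar p$ lists the community totals of $p$. The policy is not told the assignment.

**Theorem 3.** *Let $q\ge0$ have $|q|\le1/(1+\delta)$. Suppose that $N/K\ge2/a$ and*

$$(T+2)L\exp(-2\delta^2a^2HK/N)\le\delta.$$

*For every randomized policy, even one that observes all stratum means after each year, there is a disguised copy on which:*

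1. *with probability at least $1-\delta$, the policy's gap is $1$ in each of the first $T$ years;*
2. *some allocation of total $(1+\delta)|q|$ has gap at most $(1+\delta)\mu_F(q)/\mu_F(p^*)$.*

**Corollary 4.** *Fix $c$, $\gamma$, and $\alpha'<\alpha$. For every sufficiently small fixed audit rate $K/N$, there is $\theta>0$ such that the following holds for all large $H$ and all $T\le e^{\theta H}$. Every policy has expected average gap greater than $\alpha'\,\mathrm{OPT}(c)$ on some instance of Section 2 with $H$ equal strata and elasticity at most $\gamma$.*

The strata here may be large enough for Algorithm 1 to use exactly unbiased sample means. Thus $\alpha$ is a sharp threshold. It can be approached in a number of years independent of $H$, while improving on it takes exponentially many. Appendix D has the proofs.

**Reward maximization can fail to deter.** Revenue regret compares each year's audits with the $K$ taxpayers of highest mean reward that year.

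**Proposition 5.** *(a) For all $c,\gamma,C>0$ with $c\le1$, there is an instance with $Q=0$ and elasticity at most $\gamma$ on which the following policies have long-run expected average gap above $C\cdot\mathrm{OPT}(c)$: every policy with $o(T)$ revenue regret, and every mixture of uniform audits with audits that are greedy on the true means.*

*(b) Let $c<1$ and $\gamma=\infty$. Consider a rule $p_h\propto w_h\phi(f_h((pG)_h))$, with $\phi>0$ on $(0,1]$. Unless $\phi(u)/u$ is constant, on some instance it has a fixed point with gap above $\alpha\,\mathrm{OPT}(c)$.*

Part (b) covers exponential, logistic, and square-root weighting. The proof is in Appendix E.

## 6 Discussion

When rewards are fixed, sampling for estimation costs revenue. When taxpayers respond, the proportional survey design has the best attainable worst-case ratio for the tax gap, and its own estimates are the only input needed to find it.

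The upper bounds assume that responses are stable, that taxpayers cannot change strata, and that news is relayed without being multiplied. Behavior also responds to the current year's audit rates. If it takes up to $m$ years to settle, one can hold each allocation for $\lceil m/\epsilon\rceil$ years and use the last year's estimates, adding at most $\epsilon$ to the average gap.

Our proof gives a large exponent $d$. Theorem 2(b) therefore separates polynomial from exponential time but does not give a practical horizon. Finding the right exponent for elastic responses remains open.

## Appendix A: Network Inequalities and Proof of Theorem 1

Write $\Gamma=(I-Q)^{-1}$ and $\ell_i=1-\sum_jQ_{ij}\ge0$. A bar denotes community totals, so $(pG)_h=(\bar p\Gamma)_{g(h)}$. Since $\Gamma\ell=\mathbf 1$, every real vector $z$ satisfies

$$\sum_hz_h=\sum_i(\bar z\Gamma)_i\ell_i.\tag{2}$$

**Lemma 1.** *Let $p,q\ge0$ and $B=\{h:(pG)_h<(qG)_h\}$. Then $p(B)\le q(B)$. If $p_h\ge q_h$ for all $h\in B$, then $B$ is empty.*

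*Proof.* Put $u=(\bar q-\bar p)\Gamma$, so that $u-uQ=\bar q-\bar p$. The set $B$ is the union of the communities in $J=\{j:u_j>0\}$. Summing over $J$,

$$q(B)-p(B)=\sum_{j\in J}u_j-\sum_iu_i\sum_{j\in J}Q_{ij}\ge\sum_{i\in J}u_i\Big(1-\sum_{j\in J}Q_{ij}\Big)\ge0.$$

If $p\ge q$ on $B$, then $u_j\le(uQ)_j$ on $J$. Hence $u_+\le u_+Q$, and iterating gives $u_+\le u_+Q^n\to0$. ∎

**Lemma 2.** *For every positive vector $y$ and every real vector $z$,*

$$\sum_hz_h\frac{(zG)_h}{(yG)_h}\ge\frac{(\sum_hz_h)^2}{2|y|}.$$

*Proof.* Put $b=\bar y\Gamma$, $\varphi_i=(\bar z\Gamma)_i/b_i$, and $W_{ij}=b_iQ_{ij}$. The row sums of $W$ are $b_i(1-\ell_i)$ and its column sums are $b_j-\bar y_j$. Also $\bar z_j=b_j\varphi_j-\sum_iW_{ij}\varphi_i$. Using $\varphi_i\varphi_j\le(\varphi_i^2+\varphi_j^2)/2$, the left side of the claim is

$$\sum_jb_j\varphi_j^2-\sum_{i,j}W_{ij}\varphi_i\varphi_j\ge\frac12\sum_i(b_i\ell_i+\bar y_i)\varphi_i^2\ge\frac12\sum_ib_i\ell_i\varphi_i^2.$$

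By (2), $\sum_ib_i\ell_i=|y|$ and $\sum_ib_i\ell_i\varphi_i=\sum_hz_h$. Cauchy–Schwarz finishes the proof. ∎

*Proof of Theorem 1.* Let $b=pG$ and $b'=qG$. Put $\psi_h=1$ if $b_h\ge b_h'$. Otherwise put $\psi_h=(b_h/b_h')^\gamma$, read as $0$ when $\gamma=\infty$. Monotonicity and the elasticity bound give $r_h(q)\ge\psi_hr_h(p)$.

For finite $\gamma$ and $0<x<1$, we have $\{\psi<x\}=\{pG<x^{1/\gamma}qG\}$. By Lemma 1,

$$\sum_hp_h(1-\psi_h)=\int_0^1p(\{\psi<x\})\,dx\le|q|\int_0^1x^{1/\gamma}dx=\frac{\gamma}{1+\gamma}|q|.$$

For $\gamma=\infty$, the same bound is Lemma 1 itself. Now (1) follows from

$$\mu(p)-\mu(q)\le\sum_hr_h(p)(1-\psi_h)\le s\sum_hp_h(1-\psi_h)+\sum_h(r_h(p)-sp_h)_+.$$

For proportional $p$, take $s=\mu(p)$. ∎

This proof does not use the bound $f_h\le1$.

## Appendix B: Proof of Theorem 2(a)

Let $\Psi(p)=r(p)+\epsilon w$. The functions $f_h+\epsilon$ also have elasticity at most $\gamma$. We use Hilbert's projective distance,

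$$\operatorname{dist}(p,q)=\max_h\log(p_h/q_h)-\min_h\log(p_h/q_h).$$

If $|p|=|q|=1$, the log ratios lie in an interval $[-a_1,a_2]$ with $a_1,a_2\ge0$ and $a_1+a_2=\operatorname{dist}(p,q)$. So do the log ratios of $pG$ to $qG$. Those of $\Psi(p)$ to $\Psi(q)$ then lie in $[-\gamma a_2,\gamma a_1]$. Hence $\operatorname{dist}(\Psi(p),\Psi(q))\le\gamma\operatorname{dist}(p,q)$.

Let $E_t=\operatorname{dist}(p_t,\Psi(p_t))$, so $E_1\le\log(1+1/\epsilon)$. By assumption, $\operatorname{dist}(p_{t+1},\Psi(p_t))\le2\xi$. The triangle inequality gives

$$E_{t+1}\le2\xi+\gamma\operatorname{dist}(p_t,p_{t+1})\le2\xi+\gamma(E_t+2\xi).$$

Thus $E_t\le\Delta_t$. It follows that $r(p_t)\le\Psi(p_t)\le sp_t$ for $s=e^{\Delta_t}(\mu(p_t)+\epsilon)$. Inequality (1) gives $\mu(p_t)-\mathrm{OPT}(c)\le\chi s$, which implies the claim. ∎

## Appendix C: Proof of Theorem 2(b)

We take $d=60$, without optimizing. Then $\eta\le\epsilon^{20}$ and $\zeta\le\epsilon^{60}$.

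The iterates $y_t$ stay in the box $Y=\prod_h[\epsilon w_h,(1+\epsilon)w_h]$. Since $\kappa_t$ grows only when $\kappa_t\epsilon\le m_t\le1-2\epsilon$, we always have $1/4\le\kappa_t\le1/\epsilon$.

**Step 1: equilibria.** For $b>0$, define the smoothed response

$$R_h(b)=w_h\Big(\epsilon+\int_0^1f_h(e^{-\epsilon u}b)\,du\Big).$$

It is nonincreasing and has elasticity at most $\gamma$. It averages over a window of length $\epsilon$ in $\log b$, so

$$|R_h(b)-R_h(b')|\le(w_h/\epsilon)\,|\log(b/b')|.\tag{3}$$

Apply $R$ coordinatewise to vectors. By Brouwer's theorem, for each $\kappa>0$ there is $y^\kappa\in Y$ with $y^\kappa=R(b^\kappa)$, where $b^\kappa=\kappa y^\kappa G$. We claim that for $\lambda\ge1$,

$$b^\kappa\le b^{\lambda\kappa}\le\lambda b^\kappa,\qquad |y^\kappa|/\lambda\le|y^{\lambda\kappa}|\le|y^\kappa|.\tag{4}$$

Put $p=\kappa y^\kappa$ and $p'=\lambda\kappa y^{\lambda\kappa}$. Monotonicity gives $p'\ge p$ on $\{p'G<pG\}$, and $\lambda p\ge p'$ on $\{\lambda pG<p'G\}$. Both sets are empty by Lemma 1. This proves the first part of (4), and (2) gives the second. Taking $\lambda=1$ shows that $y^\kappa$ is unique.

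**Step 2: a potential.** For $y\in Y$, put

$$x_h=\frac{(yG)_h}{(y^\kappa G)_h}\in[\epsilon/2,\,2/\epsilon],\qquad D=|y|-|y^\kappa|\in[-1,1].$$

Define

$$V=\sum_h\int_1^{x_h}\big(R_h(b_h^\kappa)-R_h(sb_h^\kappa)\big)\,ds,\qquad \Phi(y,\kappa)=V+\frac{D^2}{4}.$$

Each integral is nonnegative, and its integrand is at most $w_h$ in absolute value. So $0\le\Phi\le3/\epsilon$.

Let $z=R(\kappa yG)-y^\kappa$. Then $\partial V/\partial x_h=-z_h$ and $|z_h|\le w_h$. Monotonicity of the integrands gives

$$V\le-\sum_hz_h(x_h-1).\tag{5}$$

Now multiply $\kappa$ by $1+\eta^2$, keeping $y$ fixed. By (3) and (4), each integrand changes by at most $2w_h\eta^2/\epsilon$, on an interval of length at most $2/\epsilon$. Each $x_h$ moves by at most $2\eta^2/\epsilon$, and $D^2/4$ moves by at most $\eta^2$. Therefore

$$|\Phi(y,(1+\eta^2)\kappa)-\Phi(y,\kappa)|\le5\eta^2/\epsilon^2.\tag{6}$$

The update of $y$ moves each coordinate by at most $\eta w_h\le\eta y_h^\kappa/\epsilon$. At fixed $\kappa$, it therefore moves $x_h$ by at most $\eta/\epsilon$ and $D$ by at most $\eta$. Writing $\Phi_t=\Phi(y_t,\kappa_t)$, we obtain

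$$|\Phi_{t+1}-\Phi_t|\le2\eta/\epsilon.\tag{7}$$

**Step 3: drift.** Let $\mathbb E_t$ condition on the history before year $t$, and suppose $m_t\le1$. Drop the subscript $t$, and let $\Delta$ denote the change from updating $y$ at fixed $\kappa$. Averaging over $U_t$ and the audits,

$$\mathbb E_t\,\Delta y=\eta(y^\kappa+z+\beta-y),$$

where the bias vector $\beta$ has $|\beta_h|\le w_h$ and $\sum_h|\beta_h|\le\zeta$.

By (3), $\partial V/\partial x_h$ is Lipschitz in $x_h$ with constant $2w_h/\epsilon^2$. Taylor's inequality gives

$$\mathbb E_t\,\Delta V\le\eta\sum_hz_h(x_h-1)-\eta\sum_hz_h\frac{(zG)_h}{(y^\kappa G)_h}-\eta\sum_hz_h\frac{(\beta G)_h}{(y^\kappa G)_h}+\frac{\eta^2}{\epsilon^4}.$$

To bound the third sum, let $\tilde\beta_h=|\beta_h|$ and $\rho_h=(\tilde\beta G)_h/(wG)_h\le1$. Lemma 1, applied to $w$ and $\tilde\beta/s$, gives $w(\{\rho>s\})\le\min\{1,\zeta/s\}\le\sqrt{\zeta/s}$. Integrating over $s\in(0,1)$ yields $\sum_hw_h\rho_h\le2\sqrt\zeta$. Since $y^\kappa\ge\epsilon w$, the third sum is at most $2\sqrt\zeta/\epsilon$ in absolute value.

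Put $S=\sum_hz_h$. By (5), Lemma 2, and $|y^\kappa|\le2$,

$$\mathbb E_t\,\Delta V\le-\eta V-\frac{\eta S^2}{4}+\frac{2\eta\sqrt\zeta}{\epsilon}+\frac{\eta^2}{\epsilon^4}.$$

Meanwhile,

$$\mathbb E_t\,\Delta(D^2)\le2\eta D(S-D)+2\eta\zeta+\eta^2\le\eta S^2-\eta D^2+2\eta\zeta+\eta^2.$$

The $S^2$ terms cancel in $\Phi$. Adding (6), we conclude that whenever $m_t\le1$,

$$\mathbb E_t\,\Phi_{t+1}\le(1-\eta)\Phi_t+\eta\Big(\frac{3\sqrt\zeta}{\epsilon}+\frac{2\eta}{\epsilon^4}\Big)\le(1-\eta)\Phi_t+\frac{\eta\epsilon^4}{32}.\tag{8}$$

**Step 4: the budget cap does not bind.** Define

$$M_t=\sum_{s<t}(1-\eta)^{t-1-s}\big(\Phi_{s+1}-\mathbb E_s\Phi_{s+1}\big).$$

By (7), each martingale difference has conditional range at most $4\eta/\epsilon$. The squared weights sum to at most $1/\eta$. By the Azuma–Hoeffding inequality and a union bound, the event

$$\mathcal E=\{M_t\le\epsilon^4/64\text{ for all }t\le T\}$$

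fails with probability at most $T\exp\big(-\epsilon^{10}/(2^{15}\eta)\big)\le T\exp(-T^{1/12})\le\epsilon$.

Work on $\mathcal E$, and put $m_t^*=\kappa_t|y^{\kappa_t}|$. We show by induction that $m_t\le1$ and $m_t^*\le1-\epsilon$ for all $t\le T$.

Let $t_0=\lceil1/(2\eta^2)\rceil$. For $t\le t_0$ we have $\kappa_t\le1/2$, so $m_t$ and $m_t^*$ are at most $0.55$.

Suppose $t\ge t_0$, $m_t^*\le1-\epsilon$, and $m_s\le1$ for all $s<t$. Unrolling (8),

$$\Phi_t\le(3/\epsilon)e^{-\eta(t-1)}+\epsilon^4/32+M_t\le\epsilon^4/16.$$

Hence

$$|D_t|\le\epsilon^2/2,\qquad|m_t-m_t^*|=\kappa_t|D_t|\le\epsilon/2.\tag{9}$$

In particular, $m_t\le1$. If $\kappa$ does not grow, then $m^*_{t+1}=m^*_t$. If it grows, then $m_t\le1-2\epsilon$, and (4) and (9) give $m_{t+1}^*\le(1+\eta^2)(1-3\epsilon/2)\le1-\epsilon$. This completes the induction.

**Step 5: the gap.** The level $\kappa$ grows in at most $2\eta^{-2}\log(4/\epsilon)\le\epsilon T$ years, and these include all $t\le t_0$. In every other year $m_t>1-2\epsilon$, so on $\mathcal E$ we have $m_t^*\ge1-5\epsilon/2$.

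Fix such a year, write $\kappa=\kappa_t$, and let $|q|\le c$. Apply (1) to the smoothed responses, with the vectors $\kappa y^\kappa$ and $e^\epsilon q$ and with $s=1/\kappa$. The last sum in (1) vanishes. Also $\sum_hR_h(e^\epsilon(qG)_h)\le\mu(q)+\epsilon$, where $R_h(0)$ is given by the same formula. Therefore

$$|y^\kappa|\le\mu(q)+\epsilon+\chi\frac{e^\epsilon}{m_t^*}|y^\kappa|.$$

Since $e^\epsilon/m_t^*\le1+5\epsilon$ and $|y^\kappa|\le1.1$, this gives $|y^\kappa|\le\alpha(\mathrm{OPT}(c)+6.5\epsilon)$.

Use (9) in these years, and $|y_t|\le1.1$ in the remaining years and off $\mathcal E$. Then

$$\frac1T\sum_t\mathbb E|y_t|\le\alpha(\mathrm{OPT}(c)+6.5\epsilon)+\frac{\epsilon^2}2+2.2\epsilon\le\alpha(\mathrm{OPT}(c)+9\epsilon).$$

Finally, $|y_{t+1}|-|y_t|=\eta(\hat\mu_t+\epsilon-|y_t|)$ in every year. Summing and using the bias bound,

$$\frac1T\sum_t\mathbb E\,\mu(p_t)\le\frac1T\sum_t\mathbb E|y_t|+\frac1{\eta T}+\zeta-\epsilon\le\frac1T\sum_t\mathbb E|y_t|.\qquad∎$$

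## Appendix D: Lower Bounds

*Proof of Theorem 3.* Assign the strata to communities independently, with probabilities $p^*$. Run the policy against artificial feedback in which every reward and every stratum mean is $1$. The resulting allocations $p_1,\dots,p_T$ are independent of the assignment.

Every allocation has $\sum_hp_h^2\le\max_hp_h\le N/(KH)$. Conditional on $p_t$, the total $\bar p_{t,j}$ has mean at most $p_j^*$. Hoeffding's inequality gives

$$\Pr\big(\bar p_{t,j}>(1+\delta)p_j^*\big)\le\exp(-2\delta^2a^2HK/N).$$

The same bound applies to each tail of the population share $\bar w_j$. So with probability at least $1-\delta$, both of the following hold:

- $\bar p_t\le(1+\delta)p^*$ for all $t\le T$;
- $(1-\delta)p^*\le\bar w\le(1+\delta)p^*$.

By averaging, some fixed assignment satisfies the second condition and makes the first hold with probability at least $1-\delta$ over the policy's randomness.

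When the first condition holds, monotonicity makes every stratum mean equal to $1$ under each $p_t$. By induction on $t$, the real run coincides with the artificial run. This proves claim 1.

For claim 2, spread $(1+\delta)q_j$ evenly over community $j$. This is feasible because each community has at least $Na/2\ge K$ taxpayers. The gap is at most

$$\sum_j(1+\delta)p_j^*\frac{F_j(q)}{F_j(p^*)}=(1+\delta)\frac{\mu_F(q)}{\mu_F(p^*)}.\qquad∎$$

*Proof of Corollary 4.* Take $L$ equal communities on a directed path, with $Q_{j,j+1}=1$ for $j<L$. Community $j$ has exposure $p_1+\dots+p_j$. Give it the response

$$f_j(b)=\min\{1,(Lb/j)^{-\gamma}\},$$

read as $\mathbf 1\{b\le j/L\}$ when $\gamma=\infty$. The uniform allocation $p^*$ is proportional and has gap $1$.

Let $q$ put $c/(1+\delta)$ on the first community. Every exposure is then $c/(1+\delta)$. As $L\to\infty$ and $\delta\to0$,

$$\mu_F(q)\to\int_0^1\min\{1,(s/c)^\gamma\}\,ds=1-c+\frac{c}{1+\gamma}=\frac1\alpha.$$

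Fix $L$ and $\delta$ with $1-\delta>\alpha'(1+\delta)\mu_F(q)$, and apply Theorem 3 with $a=1/L$. The disguised copy it provides is an instance of Section 2, with the same $Q$ and elasticity at most $\gamma$. ∎

## Appendix E: Proof of Proposition 5

In both parts, $Q=0$ and each stratum is its own community, so exposure equals $p$.

(a) It suffices to treat finite $\gamma$. Take strata of sizes $K$, $nK$, and $n^2K$, with

$$f_1\equiv1,\qquad f_2(b)=\tfrac12\min\{1,(nb)^{-\gamma}\},\qquad f_3\equiv0.$$

The greedy choice is always stratum 1, and a year's revenue regret is at least $Kp_2/2$. A policy with $o(T)$ regret therefore has $p_2\le1/n$ in all but $o(T)$ years in expectation. A mixture of greedy and uniform audits always has $p_2\le1/n$. In such years the gap is at least $nK/(2N)$.

Putting $c$ on stratum 2 gives gap at most $\big(K+\frac{nK}2(nc)^{-\gamma}\big)/N$. The ratio is at least $\big(2/n+(nc)^{-\gamma}\big)^{-1}$, which tends to infinity with $n$.

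(b) Choose $u,v\in(0,1]$ with $\phi(u)/u<\phi(v)/v$. Take two large strata whose shares satisfy

$$\frac{w_1\phi(u)}{w_2\phi(v)}<\frac c{1-c}<\frac{w_1u}{w_2v}.$$

Let $f_1(b)=u\,\mathbf 1\{b<c\}$ and $f_2\equiv v$. By the first inequality, the allocation $p\propto(w_1\phi(u),w_2\phi(v))$ has $p_1<c$. It is therefore a fixed point, with gap $w_1u+w_2v$. Putting $c$ on stratum 1 gives gap $w_2v$. By the second inequality, the ratio exceeds $1/(1-c)=\alpha$. ∎
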